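# A functional central limit theorem for i.i.d. min-max discrete event systems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper concerns the long-run behavior of discrete event systems whose event epochs are built from random durations by addition, minimum and maximum. Suppose that the recursion has finite dimension, that its steps are i.i.d., and that the durations have a finite moment of some order greater than two. We prove that nondecreasing epochs then have linear growth rates and satisfy a joint functional central limit theorem at scale $\sqrt n$. No irreducibility, stability, regeneration, density or loss of memory is assumed. The limit is continuous, but it need not be Gaussian, and it is not determined by means and covariances. For precedence networks with smoothly parametrized clock densities, we deduce that the mean of the infinitesimal perturbation analysis (IPA) estimate converges at every parameter value. Its limit is the derivative of the growth rate at almost every value.

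## 1. INTRODUCTION

Monte Carlo optimization of a discrete event system usually aims at a long-run quantity, such as a throughput, but works with finite runs. For finite runs, Glasserman [9] identified continuity of the sample performance as the main reason that IPA is unbiased. His examples include series systems, max-min structure functions, the single server queue, and generalized semi-Markov processes (GSMPs) whose events commute. In these examples, continuity comes from a representation through sums, minima and maxima; for GSMPs, see Glasserman and Yao [10].

We ask what this structure alone implies about long runs. The setting is the recursion

$$X_n=F_n(X_{n-1}),\tag{1}$$

where the $F_n$ are i.i.d., and each coordinate of $F_n(x)$ is formed from terms $x_j+a$ by minima and maxima. Maxima describe waiting, joining and blocking. Minima describe races and quorums. Some structure is certainly needed, since a finite GSMP may fail even to have long-run frequencies (Brázdil et al. [5]).

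The deterministic case of (1) has a growth rate in every coordinate (Gaubert and Gunawardena [8]). In the random case, subadditivity gives the rates of the largest and smallest coordinates (Vincent [21]; see also Jean-Marie and Olsder [13]). The full vector of rates is understood when only maxima occur (Baccelli [1], Merlet [16]; see also [10] and Bousch and Mairesse [3]).

Less is known about fluctuations. Resing et al. [19] and Merlet [15] prove Gaussian limits for systems that forget their initial condition up to a common shift. Merlet [17] treats max-plus matrices with countably many values when some product has projectively bounded image. These conditions keep the coordinates close together, and so exclude balanced bottlenecks separated by unlimited buffers. Heavy traffic theory treats such bottlenecks in particular networks, using an explicit reflection map (Iglehart and Whitt [12], Harrison and Reiman [11], Nguyen [18]).

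We prove a limit theorem for every recursion (1) whose constants have a finite moment of order greater than two. If $X_n$ is nondecreasing in $n$, as event epochs are, there is a nonrandom vector $\chi$ such that

$$n^{-1/2}\big(X_{\lfloor nt\rfloor}-nt\chi\big)$$

converges weakly to a continuous process. Without monotonicity, the same holds up to an explicit relabeling of coordinates (Theorem 2).

The limit cannot be found by replacing the inputs with Gaussian ones, because it can depend on more than their first two moments (Example 1). Instead, we compare the system with itself on two time scales. When the coordinates are spread out, the system splits into smaller ones, and induction applies. Nonexpansiveness then shows that the two scales can differ only by a common shift, accumulated while all coordinates are close together. A renewal argument shows that this shift is negligible.

Induction over subsystems is familiar from random walks in orthants (Fayolle, Malyshev and Menshikov [7]). The use of fluid limits to obtain state space collapse follows Bramson [4].

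## 2. PRELIMINARIES

Let $V$ be a finite set. For $x\in\mathbf R^V$, write $|x|$ for the supremum norm, and put $\operatorname{osc}x=\max x-\min x$. A scalar added to a vector is added to every coordinate.

A *min-max map* $F:\mathbf R^V\to\mathbf R^V$ has each coordinate given by a finite formula in min, max and terms $x_j+a$. Its *size* $\xi$ is the largest $|a|$ in these formulas. Its *skeleton* $\hat F$ is obtained by setting every $a$ to zero, so that $|F(x)-\hat F(x)|\le\xi$. Under composition, skeletons compose and sizes are subadditive.

Since $F$ is monotone and commutes with the addition of scalars,

$$\max\big(F(x)-F(y)\big)\le\max(x-y).\tag{2}$$

Thus $F$ is nonexpansive for both $|\cdot|$ and $\operatorname{osc}$ (Crandall and Tartar [6]). A skeleton also commutes with the application of any nondecreasing function to all coordinates. It is therefore determined by its values on 0-1 vectors, and there are only finitely many skeletons.

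Our basic assumption is

**(A1).** $F_1,F_2,\dots$ are i.i.d. min-max maps whose sizes satisfy $E[\xi_1^p]<\infty$ for some $p\in(2,3]$.

Until Theorem 2, which removes it, we also assume

**(A2).** There is a nonrandom set $Y$ such that, a.s., $\hat F_1$ maps $\mathbf R^V$ into $Y$ and fixes every point of $Y$.

The set $Y$ is a closed cone containing the constant vectors. Call $U\subseteq V$ a *cut* if $1_U\in Y$. Then $x\in Y$ if and only if all the sets $\{i:x_i\ge a\}$ are cuts.

**Lemma 1.** Let $U'\subsetneq U$ be cuts, and let $B=U\setminus U'$. There are min-max maps $F_n^B$ on $\mathbf R^B$, of size at most $\xi_n$, with the following properties.

(i) $F_n(x)_B=F_n^B(x_B)$ whenever the coordinates in $U'$ exceed those in $B$, and those in $B$ exceed those outside $U$, by at least $2\xi_n$.

(ii) The $F_n^B$ satisfy (A1) and (A2). Their cuts are the sets $D\subseteq B$ for which $U'\cup D$ is a cut.

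(iii) If $U'=\emptyset$, then $F_n(x)_B\ge F_n^B(x_B)$ for all $x$. If $U=V$, the reverse inequality holds.

*Proof.* Under the separation in (i), the terms $x_j+a$ fall into three ordered ranks. Working outward through each formula, replace every min or max of subformulas of different ranks by the subformula that wins. What remains involves a single rank. The same reduction evaluates $\hat F_n$ at its fixed point $1_{U'}+1_U$. Hence, for a coordinate in $B$, the remaining rank is the middle one. This defines $F_n^B$ and proves (i).

The reduction also gives $\hat F_n^B(1_D)=\hat F_n(1_{U'\cup D})_B$. The vector $\hat F_n(1_{U'\cup D})$ is the indicator of a cut between $U'$ and $U$, and (ii) follows. For (iii), lower or raise the coordinates outside $B$ until (i) applies. ∎

We call these maps a *subsystem* and denote it by $B$, leaving $U'$ implicit. A subsystem of a subsystem is a subsystem. Each $x\in Y$ partitions $V$ into ordered *blocks* of equal coordinates, and each block carries a subsystem.

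Write $X_n(x)=F_n\cdots F_1(x)$, $X_n=X_n(0)$ and $\Psi_n(x)=E[X_n(x)]$. The maps $\Psi_n$ satisfy (2). A superscript $B$ refers to a subsystem. Positive constants $C$ and $c$ depend only on the law of $F_1$ and on $p$, and may change from line to line.

**Lemma 2.** Let $x\in Y$ and put $\xi_0=0$. Then $X_n(x)$ is within $\xi_n$ of $Y$, and

$$|X_{n+1}(x)-X_n(x)|\le\xi_{n+1}+2\xi_n,\tag{3}$$

$$\|X_n(x)-\Psi_n(x)\|_p\le C\sqrt n,\qquad |\Psi_{n+m}(x)-\Psi_m(\Psi_n(x))|\le C\sqrt n.\tag{4}$$

*Proof.* The first two claims follow from (A2) and $|F_n-\hat F_n|\le\xi_n$. The $j$th difference of the martingale $\Psi_{n-j}(X_j(x))$ has $L^p$ norm at most $2\|X_j(x)-X_{j-1}(x)\|_p\le C$. Burkholder's inequality gives the first bound in (4). The second follows from $\Psi_{n+m}(x)=E[\Psi_m(X_n(x))]$. ∎

## 3. GROWTH RATES

**Lemma 3.**

(i) $X_n/n$ converges a.s. and in $L^1$ to a nonrandom vector $\chi$. The same holds for every subsystem.

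(ii) For $x\in Y$, the limit $S_tx=\lim_{\lambda\to\infty}\Psi_{\lfloor\lambda t\rfloor}(\lambda x)/\lambda$ exists and defines a continuous semigroup on $Y$. Let $v(x)$ be the vector that equals, on each block of $x$, the growth rate of that block's subsystem. Then

$$S_tx=x+tv(x)\quad\text{for all sufficiently small }t\ge0.\tag{5}$$

(iii) If $\chi=0$ and $x\in Y$, then $v(S_tx)=0$ for all sufficiently large $t$.

*Proof.* We use induction on $|V|$. By (2), (3) and the Arzelà-Ascoli theorem, every sequence $\lambda\to\infty$ has a subsequence along which the limit in (ii) exists locally uniformly. By Lemma 2, any such limit is a continuous semigroup on $Y$ satisfying (2).

Suppose that $x\in Y$ is not constant and that $t$ is small. By (3) and the law of large numbers, with probability tending to one the blocks of $\lambda x$ remain separated, as in Lemma 1(i), for $\lambda t$ steps. The displacement divided by $\lambda$ is bounded in $L^p$. The induction hypothesis therefore gives (5) for every subsequential limit.

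Let $S$ and $S'$ be two such limits, and put $\rho(t)=\operatorname{osc}(S_t0-S'_t0)$. If $\rho(t)>0$, then one of the two points, say $x=S_t0$, is not constant. Hence $S_sx=S'_sx$ for small $s$, and nonexpansiveness of $S'_s$ gives $\rho(t+s)\le\rho(t)$. A continuous function with this property and with $\rho(0)=0$ vanishes identically.

The sequence $E[\max X_n]$ is subadditive, so (4) shows that $\max S_10=\max S'_10$. Thus $S_10=S'_10$, and $\Psi_n(0)/n$ converges. Part (i) follows from (4) and the Borel-Cantelli lemma, since $p>2$.

Now (5) holds for constant $x$ as well. A continuous path that obeys (5) at each of its points is determined by its starting point. The limit $S$ is therefore unique, which proves (ii).

Uniqueness implies $S_{\lambda t}x=\lambda S_t(x/\lambda)$. For (iii) we use the scaling argument of Bénilan and Crandall [2]. If $\chi=0$, then $|S_tx|\le|x|$, so for $\lambda>1$,

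$$|S_{\lambda t}x-S_tx|\le\lambda|S_t(x/\lambda)-S_tx|+(\lambda-1)|S_tx|\le2(\lambda-1)|x|.$$

By (5), $|v(S_tx)|\le2|x|/t$. Since $v$ takes finitely many values, (iii) follows. ∎

## 4. CENTERED SYSTEMS

Call a system *centered* if $\chi=0$. In this section and the next, the system is centered. Let $\mathcal G$ be the finite family of its centered subsystems, including itself. Put

$$\mathcal C=\{x\in Y:v(x)=0\},\qquad\delta(x)=\operatorname{dist}(x,\mathcal C).$$

The set $\mathcal C$ is the fixed point set of $S$, and so is closed. Membership depends only on the ordered partition into blocks. By closedness, merging adjacent blocks of a point of $\mathcal C$ gives another point of $\mathcal C$. Consequently, a union $B$ of adjacent blocks of $y\in\mathcal C$ is a centered subsystem, and $y_B\in\mathcal C^B$.

For $y\in\mathcal C$, apply Lemma 1(iii) repeatedly to $\{j:y_j\ge y_i\}$ and to $\{j:y_j\le y_i\}$. This bounds the $i$th coordinate from below and from above, and yields

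$$|X_n(y)-y|\le\max_{B\in\mathcal G}|X_n^B|.\tag{6}$$

In particular, $|\Psi_n(y)-y|=o(n)$ uniformly on $\mathcal C$.

**Lemma 4.** Uniformly in $y\in\mathcal C$, $E[\delta(X_n(y))]\le Cn^{2/(p+2)}$.

*Proof.* We first show that there are integers $K$ and $m_0$ such that

$$\delta(\Psi_{Km}(x))\le m/4\quad\text{if }m\ge m_0,\ x\in Y,\ \delta(x)\le2m.\tag{7}$$

If not, then for each $j$ there are $m_j$ and $x_j$ violating the inequality with $K=j$. We may take $m_j\ge j^3$, and so large that $|\Psi_k(y)-y|\le m_j/j$ for all $y\in\mathcal C$ and $k\le jm_j$.

Choose $y_j\in\mathcal C$ within $2m_j$ of $x_j$. Along a subsequence, the ordered partition of $y_j$ is fixed, and each of its gaps divided by $m_j$ converges in $[0,\infty]$. Merging across the gaps with finite limits gives centered subsystems $B_1,\dots,B_r$. Along a further subsequence, there are scalars $a_{ij}$ with $((x_j)_{B_i}-a_{ij})/m_j\to w_i\in Y^{B_i}$.

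By Lemma 3(iii), we can fix $t$ with $S_t^{B_i}w_i\in\mathcal C^{B_i}$ for all $i$. Starting from $x_j$, the sets $B_i$ remain separated for $tm_j$ steps with probability tending to one. Hence $\Psi_{\lfloor tm_j\rfloor}(x_j)$ is within $o(m_j)$ of the vector with components $a_{ij}+m_jS_t^{B_i}w_i$. For large $j$ this vector lies in $Y$ and all its blocks are centered, so it lies in $\mathcal C$. By (4) and the choice of $m_j$, $\delta(\Psi_{jm_j}(x_j))=o(m_j)$. This contradiction proves (7).

Now split $n$ steps into an initial piece shorter than $Km$, followed by pieces of length $Km$. For large $m$, (4) and (6) show that $\delta\le m$ after the initial piece, except with probability $Cm^{-p/2}$. Suppose a later piece starts at time $l$, with $\delta\le m$ and $\xi_l\le m/4$. The state is then within $m/4$ of a point to which (7) applies. By (4), the piece ends with $\delta\le m$, except with probability $Cm^{-p/2}$. Since $P(\xi_l>m/4)\le Cm^{-p}$,

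$$P\big(\delta(X_n(y))>m\big)\le C(1+n/m)m^{-p/2}.$$

Summing over $m\ge n^{2/(p+2)}$ proves the lemma. ∎

Call a centered system *prime* if $\mathcal C$ contains only constant vectors. In that case $\operatorname{osc}x=2\delta(x)$. Subadditivity gives $E[\min X_n]\le0\le E[\max X_n]$. Thus a prime system satisfies

$$|E[X_n]|\le E[\operatorname{osc}X_n]\le Cn^{1/2-c}.\tag{8}$$

**Lemma 5.** Uniformly in $y\in\mathcal C$, $\big\|\max_{k\le n}|X_k(y)-y|\big\|_p\le C\sqrt n$.

*Proof.* By (6) and induction on $|V|$, it suffices to consider $y=0$.

For a prime system, (4) and (8) give $\|X_k\|_p\le C\sqrt k$. Decompose $[0,k]$ into dyadic intervals, at most one of each length, and use $|F(F'(0))|\le|F(0)|+|F'(0)|$. The maximum over $k\le n$ then has norm at most

$$C\sum_{2^j\le n}(n/2^j)^{1/p}2^{j/2}\le C\sqrt n.$$

If the system is not prime, there is a cut $U\ne\emptyset,V$ with both $U$ and $U^c$ centered. Put

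$$R=\max_{k\le n}\max\big(|X_k^U|,|X_k^{U^c}|\big)+\max_{k\le n}\xi_k.$$

By induction, $\|R\|_p\le C\sqrt n$. The path started at $2R1_U$ splits along $U$ for all $n$ steps, and so has norm at most $3R$. By nonexpansiveness, $|X_k|\le5R$. ∎

Let $J_n$ be the vector with entries $\max X_n^B$, where $B$ ranges over the prime members of $\mathcal G$. Distances between laws are $L^1$ Wasserstein distances.

**Lemma 6.** The law of $J_n/\sqrt n$ is within $Cn^{-c}$ of a fixed centered Gaussian law.

*Proof.* By (2), $|\max F(x)-\max x-\max F(0)|\le\operatorname{osc}x$. Interpolating between (8) and Lemma 5, we obtain

$$J_{n+m}=J_n+\tilde J_m+R_{n,m},\qquad\|R_{n,m}\|_2+|E[J_n]|\le Cn^{1/2-c},\tag{9}$$

where $\tilde J_m$ is the copy of $J_m$ built from $F_{n+1},\dots,F_{n+m}$.

The covariance matrices $\Sigma_n$ of $J_n$ therefore satisfy $|\Sigma_{n+m}-\Sigma_n-\Sigma_m|\le C(n+m)^{1-c}$. It follows that $\lim_k2^{-k}\Sigma_{2^kn}$ exists, is additive in $n$, and is within $Cn^{1-c}$ of $\Sigma_n$. Thus $\Sigma_n/n=\Sigma+O(n^{-c})$ for some $\Sigma$.

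Take $q=\lfloor n^{c/2}\rfloor$. By (9), $J_n/\sqrt n$ is polynomially close in $L^1$ to a normalized sum of $q$ i.i.d. centered vectors. These have bounded $p$th moments, and their covariance is polynomially close to $\Sigma$. Smooth a 1-Lipschitz test function at scale $\epsilon$, and replace the summands one at a time by Gaussian vectors, as in Lindeberg's method. The error is at most $C\epsilon+C\epsilon^{1-p}q^{1-p/2}$. A small negative power of $q$ for $\epsilon$ gives the result. ∎

## 5. COMPARISON OF TWO TIME SCALES

We need an elementary lemma to exclude slow oscillation between scales.

**Lemma 7.** Let $\phi$ be bounded and measurable on $[0,\infty)$. Suppose that for all large $s$ and all $t\in[0,1]$ there is $r(s,t)\in[1/2,3]$ such that

$$\big|\phi(s'+t)-\phi(s+t)-r(s,t)\big(\phi(s')-\phi(s)\big)\big|\le Ce^{-cs}\quad\text{for all }s'\ge s.\tag{10}$$

Then $\phi$ converges exponentially fast.

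*Proof.* Write $r_s=r(s,1)$ and $\epsilon_s=Ce^{-cs}$. Let $w(s)$ be the oscillation of $\phi$ on $[s,\infty)$. For $s',s''\ge s$,

$$\big|\phi(s'+1)-\phi(s''+1)-r_s\big(\phi(s')-\phi(s'')\big)\big|\le2\epsilon_s.\tag{11}$$

Consequently,

$$|w(s+1)-r_sw(s)|\le2\epsilon_s,\qquad|r_{s+1}-r_s|\,w(s+1)\le4\epsilon_s.\tag{12}$$

Define $a$ by $1-3a=e^{-c/2}$. Suppose first that every large $s$ satisfies $w(s)<e^{-cs/2}$ or $r_s<1-a$. Then

$$w(s+1)\le\max\{e^{-cs/2},\ (1-a)w(s)+2\epsilon_s\},$$

and $w$ decays exponentially.

Otherwise, choose a large $s_0$ at which both inequalities fail. Along $s=s_0,s_0+1,\dots$, induction using (12) gives

$$w(s)\ge e^{-cs/2},\qquad r_s\ge1-2a,\qquad|r_{s+1}-r_s|\le C'e^{-cs/2}.$$

Here $s_0$ is so large that $2\epsilon_s\le ae^{-cs/2}$ and the last bounds sum to less than $a$. Thus $r_s$ converges exponentially, along this progression, to some $r$. Since $w$ is nonincreasing, (12) implies $r\le1$. If $r<1$, then (12) again gives exponential decay.

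If $r=1$, then (11) shows that $\phi(s+1)-\phi(s)$ converges exponentially. Its limit is zero because $\phi$ is bounded. Hence $\phi$ is exponentially close to a function $\psi$ of period one. If $\psi(s')>\psi(s)$ for some pair, then (10), after large integer shifts, gives

$$\psi(s'+t)-\psi(s+t)\ge\tfrac12\big(\psi(s')-\psi(s)\big)\quad\text{for all }t\in[0,1].$$

The left side integrates to zero, which is a contradiction. So $\psi$ is constant. ∎

For integers $b\le b'$, define the rescaled maps

$$G(x)=b^{-1/2}F_b\cdots F_1(\sqrt b\,x),\qquad G'(x)=(b')^{-1/2}F'_{b'}\cdots F'_1(\sqrt{b'}\,x),$$

where $(F'_n)$ has the same law as $(F_n)$. By Lemma 6, the two finite sequences can be coupled so that

$$E\big|J_b/\sqrt b-J'_{b'}/\sqrt{b'}\big|\le Cb^{-c}.\tag{13}$$

Take i.i.d. copies $(G_k,G'_k)$ of this pair. Write $G_{j,k}=G_k\cdots G_{j+1}$, and similarly for $G'$. The same coupling is used for all subsystems. The main step is the following.

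**Lemma 8.** There are $C,c,\kappa>0$ such that

$$E|G_{0,k}y-G'_{0,k}y|\le CN^{1/2-c}$$

whenever $y\in\mathcal C$, $b\le b'$ and $k\le N\le b^\kappa$.

*Proof.* We prove this for every member of $\mathcal G$, by induction on the number of coordinates.

For a prime system, $y$ is constant. The vector $G_{0,k}y$ differs from $y+\sum_{j\le k}\max G_j(0)$ by at most $\sum_{j\le k}\operatorname{osc}G_j(0)$, and likewise for $G'$. By (8) and (13), the expected error is at most $Ckb^{-c}$, which suffices.

Now consider a system that is not prime. Suppose that the claim holds for its proper centered subsystems, with exponents $c_0\le1/2$ and $\kappa_0$. By Lemma 5 we may assume that $N$ is large. By Lemmas 4 and 5, we can choose $\kappa\le\min(\kappa_0,1/2)$ so that, for $y\in\mathcal C$,

$$\big\|\max_{j\le k}|G_{0,j}y-y|\big\|_p\le C\sqrt k\ \ (k\ge1),\qquad E[\delta(G_{0,k}y)]\le C/N\ \ (k\le N).\tag{14}$$

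The same bounds hold for $G'$. Set

$$a=\frac{c_0}2,\qquad\gamma=\frac{a(p-2)}{4(p-1)},\qquad M=\lceil N^{1-a}\rceil,\qquad g=N^{1/2-\gamma}.$$

Let $L$ be the least multiple of $M$ that is at least $N^{1-\gamma/2}$. These choices give

$$1+M^{1/2-c_0}+M^{p/2}g^{1-p}\le CgM/N,\qquad\sqrt M\,(N/M)^{1/p}\le Cg.\tag{15}$$

*Step 1: spread-out states.* We show that

$$E|G_{0,M}x-G'_{0,M}x|\le C\delta(x)+CgM/N\quad\text{if }\operatorname{osc}x\ge g.\tag{16}$$

Replace $x$ by a nearest point $y\in\mathcal C$, at a cost of $2\delta(x)$. If $\delta(x)>g/4$, the claim follows from (14), since $\sqrt M\le Cg$. Otherwise, $y$ has a gap of at least $g/(2|V|)$, which separates two centered subsystems.

Run these subsystems separately from $y$ for $Mb$ original steps. Let $R$ be their largest displacement plus the largest $\xi_n$, in rescaled units. Lemma 5 gives $\|R\|_p\le C\sqrt M$. Unless $R>g/(4|V|)$, the separate evolution is the true one. By (14) and Hölder's inequality, the two differ in mean by at most $CM^{p/2}g^{1-p}$.

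The same holds for $G'$. By induction, the two separate evolutions differ in mean by at most $CM^{1/2-c_0}$. Now (15) gives (16).

*Step 2: agreement up to a common shift.* We show that

$$E\big[\operatorname{osc}(G_{0,L}0-G'_{0,L}0)\big]\le Cg.\tag{17}$$

Let $x$ and $x'$ be the two states at a multiple of $M$. Let $P$ and $P'$ be the maps for the next $M$ steps. If $\operatorname{osc}x\ge g$, nonexpansiveness of $P'$ gives

$$\operatorname{osc}(Px-P'x')\le\operatorname{osc}(x-x')+2|Px-P'x|.$$

A symmetric bound holds if $\operatorname{osc}x'\ge g$. If neither case applies, then

$$\operatorname{osc}(Px-P'x')\le2g+\operatorname{osc}P0+\operatorname{osc}P'0.$$

There are at most $N/M$ such intervals. By (14) and (16), the added errors in the first two cases have total mean at most $Cg$. By (14) and (15), the largest bound in the third case also has mean at most $Cg$. This proves (17).

*Step 3: a renewal description of the shift.* Fix $y\in\mathcal C$. Define an auxiliary process $Q$ in successive phases, starting from $Q_0=y$. If a phase starts at time $k$, put

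$$Q_{k+M}=G_{k,k+M}Q_k\quad\text{if }\operatorname{osc}Q_k\ge g,$$

$$Q_{k+L}=\max Q_k+G_{k,k+L}0\quad\text{otherwise.}$$

Call a phase of the second kind a *restart*. Let $\sigma_i$ be the starting time of the $i$th restart, and define

$$\zeta_i=\max G'_{\sigma_i,\sigma_i+L}0-\max G_{\sigma_i,\sigma_i+L}0.$$

Given the past at a finite $\sigma_i$, this has the law of $\zeta=\max G'_{0,L}0-\max G_{0,L}0$. Put $\nu(k)=\#\{i:\sigma_i<k\}$ and $H(k)=E[\nu(k)]$. Note that $\nu(N)\le2N^{\gamma/2}$. We claim that, for $k\le N$,

$$E\Big|G'_{0,k}y-G_{0,k}y-\sum_{i\le\nu(k)}\zeta_i\Big|\le CN^{1/2-\gamma/4}.\tag{18}$$

Let $k^*$ be the first phase boundary at or after $k$. Then $k^*\le k+L$ and $\nu(k^*)=\nu(k)$. By nonexpansiveness, $|G_{0,k^*}y-Q_{k^*}|\le g\nu(k)$.

Similarly, the distance from $G'_{0,k^*}y$ to $Q_{k^*}+\sum_{i\le\nu(k)}\zeta_i$ is at most a sum of one error for each phase. A restart contributes $g$ plus an oscillation of the form (17). Any other phase contributes an error of the form (16). At a phase boundary $j<N$,

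$$\delta(Q_j)\le\delta(G_{0,j}y)+\sum_{i<j}\delta(G_{i,j}0),$$

and the right side has bounded mean by (14). The total mean error at $k^*$ is therefore at most $CgN^{\gamma/2}$. By (14), passing from $k^*$ back to $k$ costs at most $C\sqrt L$ in mean. This proves (18).

*Step 4: the mean shift.* Put $u(n)=E[\max X_n]/\sqrt n$, and let

$$\mu=E[\zeta]=\sqrt L\,\big(u(Lb')-u(Lb)\big).$$

Take $y=0$. Wald's identity and (18) give

$$\big|\sqrt k\,\big(u(kb')-u(kb)\big)-\mu H(k)\big|\le CN^{1/2-\gamma/4}\quad(k\le N).\tag{19}$$

Here the $\sigma_i$ form a renewal process, possibly terminating, with $\sigma_1=0$. Thus $H$ is positive, nondecreasing and subadditive on the positive integers. The essential point is that $H$ does not depend on $b'$.

By Lemma 5, $u$ is bounded. Nonexpansiveness also gives

$$|E[\max X_{n+j}]-E[\max X_n]|\le E|X_j|\le C\sqrt j.$$

Hence a relative change of $O(1/N)$ in $n$ changes $u(n)$ by $O(N^{-1/2})$.

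Let $\phi(s)=u(\lfloor e^s\rfloor)$. For large $s$, for $s'\ge s$ and for $t\in[0,1]$, choose

$$N=\lceil e^{\kappa s/2}\rceil,\quad k_0=\lfloor N/3\rfloor,\quad k_t=\lfloor e^tk_0\rfloor,\quad b=\lfloor e^s/k_0\rfloor,\quad b'=\lfloor e^{s'}/k_0\rfloor.$$

Then $k_t\le N\le b^\kappa$. Eliminating $\mu$ between (19) at $k_0$ and at $k_t$ gives (10), with

$$r(s,t)=\frac{H(k_t)}{H(k_0)}\sqrt{\frac{k_0}{k_t}}\in[1/2,3].$$

By Lemma 7, $u(n)$ converges at a polynomial rate. Returning to general $N$, $b$ and $b'$, we have $|\mu|\le C\sqrt L\,b^{-c}$. After decreasing $\kappa$, we may assume that $N|\mu|\le C$.

*Step 5: fluctuations of the shift.* Since the system is not prime, it has a cut $U\ne\emptyset,V$ whose upper subsystem is centered.

Consider the functions $h:\mathbf R^U\to\mathbf R$ with $h(0)=0$ and $h(x)-h(x')\le\max(x-x')$. They form a convex set, compact under locally uniform convergence. The map

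$$h\mapsto E[h(G^U(\cdot))]-E[h(G^U(0))]$$

takes this set continuously into itself. The Schauder-Tychonoff theorem gives an $h$ for which $E[h(G^Ux)]-h(x)$ is constant. The constant is zero because the subsystem is centered.

Regard $h$ as a function on $\mathbf R^V$. By Lemma 1(iii), $E[h(Gx)]\ge h(x)$, and the variables

$$\pi=h(G_{0,L}0)-h(G^U_{0,L}0),\qquad\pi'=h(G'_{0,L}0)-h(G'^{\,U}_{0,L}0)$$

are nonnegative. By (17) and the induction hypothesis, $E|\zeta-(\pi'-\pi)|\le Cg$. It follows that

$$E|\zeta|\le2E[\pi]+|\mu|+Cg.$$

Now let $y\in\mathcal C$ be arbitrary. Over any phase, the conditional mean increment of $h(Q)$ is nonnegative. Over a restart it is at least $E[h(G_{0,L}0)]=E[\pi]$. Summing over the phases that start before $N$,

$$H(N)E[\pi]\le E|Q_{N^*}-y|\le C\sqrt N.$$

Thus $H(N)E|\zeta|\le C\sqrt N$. Also, $\|\zeta\|_p\le C\sqrt L$ and $H(N)\le CN/L$. Truncating at $\ell=N^{1/2-\gamma/8}$ gives

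$$H(N)E[\zeta^2]\le\ell H(N)E|\zeta|+\ell^{2-p}H(N)E|\zeta|^p\le CN^{1-\gamma(p-2)/8}.$$

By Wald's second identity, the left side bounds $E\big[(\sum_{i\le\nu(k)}(\zeta_i-\mu))^2\big]$. Together with $N|\mu|\le C$ and (18), this completes the induction. ∎

## 6. THE LIMIT THEOREMS

We no longer assume that the system is centered. Weak convergence of processes refers to uniform convergence on bounded intervals.

**Theorem 1.** Under (A1) and (A2), there is a nonrandom vector $\chi$ with the following properties.

(a) $X_n/n\to\chi$ a.s.

(b) $\big\|\max_{k\le n}|X_k-k\chi|\big\|_p\le C\sqrt n$.

(c) The processes $W_n(t)=(X_{\lfloor nt\rfloor}-nt\chi)/\sqrt n$ converge weakly to a continuous Markov process $W$, which is self-similar of index $1/2$.

(d) The laws of $W_n(1)$ and $W(1)$ are within $Cn^{-c}$ of each other. In particular,

$$E[X_n]=n\chi+\sqrt n\,E[W(1)]+O(n^{1/2-c}).$$

*Proof.* Part (a) is Lemma 3. Suppose first that $\chi=0$, so that (b) is Lemma 5.

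For $n'\ge n$, take $N=\lfloor n^{\kappa/2}\rfloor$, $b=\lfloor n/N\rfloor$ and $b'=\lfloor n'/N\rfloor$. By Lemmas 4 and 5, for $t\le1$ the vectors $W_n(t)$ and $G_{0,\lfloor Nt\rfloor}0/\sqrt N$ differ in mean by at most $Cn^{-c}$. The same holds for $n'$ and $G'$. Lemma 8 shows that the finite-dimensional laws are Cauchy, at rate $n^{-c}$. This gives their convergence, and (d).

For tightness, divide $[0,1]$ into intervals of length $\epsilon$. At each of the finitely many left endpoints, the distance of $W_n$ from $\mathcal C$ tends to zero in probability. Lemma 5 then applies from a nearest point of $\mathcal C$. In the limit, the probability that $W_n$ moves by more than $a$ in some interval is at most $Ca^{-p}\epsilon^{p/2-1}$. This tends to zero with $\epsilon$. Hence $W_n$ converges to a continuous process on $[0,1]$. Rescaling gives convergence on all bounded intervals, and self-similarity.

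The same Cauchy argument applies to $X_{\lfloor nt\rfloor}(\sqrt n\,y)/\sqrt n$ for every $y\in\mathcal C$. These laws are 1-Lipschitz in $y$. With Lemma 4, this allows the Markov property to pass to the limit.

For general $\chi$, we have $\chi=S_10\in Y$ and $S_t\chi=(1+t)\chi$. Thus $v(\chi)=\chi$. Let $B$ range over the blocks of $\chi$, and define

$$F_n^*(x)=\big(F_n^B(x_B)-\chi_B\big)_B.$$

This is a centered system satisfying (A1) and (A2). If $\chi$ is constant, then $X_k-k\chi=X_k^*$. Otherwise, let $\epsilon$ be the smallest gap of $\chi$, and put

$$R_n=\max_{k<n}\Big(\frac2\epsilon\big(|X_k^*|+\xi_{k+1}\big)-k\Big)^+.$$

By Lemma 1, the path started at $R_n\chi$ equals $(R_n+k)\chi+X_k^*$ for $k\le n$. Hence

$$\max_{k\le n}|X_k-k\chi-X_k^*|\le2R_n|\chi|.$$

Lemma 5 gives $\|R_n\|_p\le C\sqrt n$. Applied on dyadic ranges of $k$, it also gives $\sup_nE[R_n]\le C\sum_j2^{j(1-p/2)}<\infty$. So (b), (c) and (d) carry over from $X^*$. ∎

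If every block of $\chi$ is prime after centering, then (8), (9) and Lemma 6 show that $W$ is a Brownian motion. This is always the case when the only cuts are $\emptyset$ and $V$.

Without (A2), even (a) can fail. For example, one coordinate may copy, at random, either of two others that grow at different rates. The next result shows that such copying is the only obstruction. Write $\Pi_n=\hat F_n\cdots\hat F_1$. Each coordinate of $\Pi_n(x)$ is one of the coordinates of $x$.

**Theorem 2.** Assume only (A1). There are a nonrandom $\chi$ and random vectors $D_n$ such that $D_n/n\to0$ a.s., the processes $D_{\lfloor nt\rfloor}/\sqrt n$ converge weakly to a continuous process, and

$$X_n=\Pi_n(n\chi+D_n)+o(n^{1/p})\quad\text{a.s.}\tag{20}$$

Suppose also that $X_n(x)$ is a.s. nondecreasing in $n$ for some fixed $x$. Then (20) holds without $\Pi_n$. If, in addition, $\hat F_1$ is nonrandom, then all the conclusions of Theorem 1 hold.

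*Proof.* The skeletons of positive probability generate a finite semigroup. Choose an element $e$ whose range contains the fewest 0-1 vectors. After passing to a power, we may assume that $e^2=e$. Let $Y$ be its range.

For any $f$ in the semigroup, minimality implies that $efe$ permutes the 0-1 vectors of $Y$. So $(efe)^r=e$ for some $r\ge2$. The map $(efe)^{r-1}f$ then sends $\mathbf R^V$ into $Y$ and fixes $Y$ pointwise. Thus any product of skeletons can be completed to such a retraction, in a bounded number of steps and with probability bounded below.

Let $\eta_1\ge1$ be the first time at which $\Pi_n$ is a retraction onto $Y$. This time has exponential tails. Starting afresh each time gives $0=\eta_0<\eta_1<\eta_2<\cdots$. The compositions of the $F_n$ over these cycles are i.i.d. and satisfy (A2). They also satisfy (A1), since $\{\eta_1\ge k\}$ is independent of $\xi_k$.

Adjoin a coordinate that records elapsed time, and apply Theorem 1 to the cycles. Write the growth rate of $X_{\eta_j}$ as $E[\eta_1]\chi$, and set

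$$D_n=X_{\eta_j}-\eta_j\chi\quad\text{for }\eta_j\le n<\eta_{j+1}.$$

The claims about $D_n$ follow from Theorem 1 by a random time change, since $\eta_j/j\to E[\eta_1]$ a.s.

The length and the total size of the $j$th cycle are a.s. $o(j^{1/p})$. Up to errors of this order, $X_n$ is the image of $X_{\eta_j}$ under the skeleton of the unfinished cycle. Up to the same errors, $X_{\eta_j}$ lies in $Y$, which $\Pi_{\eta_j}$ fixes. This proves (20).

In the nondecreasing case, $|X_n-X_{\eta_j}|\le|X_{\eta_{j+1}}-X_{\eta_j}|+4|x|$, and (3) applies to the cycles. This removes $\Pi_n$. If the skeleton is nonrandom, then so is $\eta_1$, and the same bound transfers all of Theorem 1 from the cycles to the full sequence. ∎

**Example 1.** Let the $\epsilon_n$ be independent fair signs. Independently of them, let the $a_n\ge0$ be i.i.d. with finite third moment. Consider

$$x_1'=\max(x_1+\epsilon_n,\ x_2-a_n),\qquad x_2'=\min(x_2,\ x_1').$$

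Started at zero, the difference $x_1-x_2$ is a reflected simple random walk. At each reflection, both coordinates fall by $\min(a_n,1)$. Put $q=E[\min(a_1,1)]$. For a standard Brownian motion $Z$, the limit is

$$W_1(t)=Z(t)-(1-q)\min_{s\le t}Z(s),\qquad W_2(t)=q\min_{s\le t}Z(s).$$

This is an asymmetric collision of the kind studied by Karatzas, Pal and Shkolnikov [14]. If $a_1$ is uniform on $\{0,2\}$, then $q=1/2$. If it is standard exponential, then $q=1-e^{-1}$. The two inputs have the same means and covariances, but their limits differ.

## 7. GENERALIZED SEMI-MARKOV PROCESSES

The conditions (C1) and (C2) of [9] require that events do not interrupt one another and that they commute. For deterministic transitions, such conditions lead to min-max recursions for the event epochs [10]. We consider the case in which the recursion is the same in every round.

A *precedence network* has finitely many event types. Each type $\alpha$ has a finite nonempty list of alternatives. An alternative is a finite set of pairs $(\beta,k)$, with $k\ge0$, that includes $(\alpha,1)$. The dependences with $k=0$ must form no cycle. The epoch of the $n$th occurrence of $\alpha$ is

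$$\tau_\alpha(n)=A_\alpha(n)+\min_{\text{alternatives }I}\ \max_{(\beta,k)\in I}\tau_\beta(n-k),\tag{21}$$

with $\tau(n)=0$ for $n\le0$.

Take the state to be the differences between event counts. Events then commute, and none deactivates another, so (C1) and (C2) hold. The class includes tandem and cyclic lines with finite or infinite buffers, fork-join networks, and networks in which a task waits for any $k$ of its $m$ predecessors. We assume

**(A3).** The clock vectors $A(n)=(A_\alpha(n))_\alpha$ are nonnegative and i.i.d., with finite $p$th moment for some $p\in(2,3]$.

The components of a clock vector may be dependent, discrete or constant.

**Theorem 3.** Under (A3), the epochs $\tau(n)$ of every precedence network satisfy conclusions (a), (b) and (d) of Theorem 1. The processes $(\tau(\lfloor nt\rfloor)-nt\chi)/\sqrt n$ converge weakly to a continuous self-similar process $W$.

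*Proof.* Eliminate the terms with $k=0$ by substitution, and let $K$ be the largest lag. The vector $(\tau(n),\dots,\tau(n-K+1))$ is nondecreasing and obeys (1). The skeleton is nonrandom, and the size is at most $\sum_\alpha A_\alpha(n)$. Apply Theorem 2. ∎

We finally return to derivative estimation. Let the clocks depend on a parameter $\theta$ in an open interval $\Theta$, with $A(1,\cdot),A(2,\cdot),\dots$ i.i.d. Assume (A3) at each $\theta$, together with

**(A4).** $A(1,\theta)$ is a.s. continuously differentiable in $\theta$, with $E[\sup_\theta|A'(1,\theta)|]<\infty$ and $\sup_\theta E|A(1,\theta)|^p<\infty$.

**(A5).** $A(1,\theta)$ has a Lebesgue density $f_\theta$. At every $\theta$, the map $\theta\mapsto\sqrt{f_\theta}$ has an $L^2$ derivative $\tfrac12s_\theta\sqrt{f_\theta}$, and the score $s_\theta(A(1,\theta))$ has finite $p$th moment.

**Theorem 4.** For a precedence network satisfying (A3)-(A5), the limit

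$$d_\alpha(\theta)=\lim_{n\to\infty}E\Big[\frac1n\frac{d\tau_\alpha(n,\theta)}{d\theta}\Big]$$

exists at every $\theta\in\Theta$. The growth rate $\chi_\alpha$ is Lipschitz, and $\chi_\alpha'(\theta)=d_\alpha(\theta)$ for almost every $\theta$.

*Proof.* The epoch $\tau_\alpha(n)$ is a continuous piecewise linear function of the clocks, with coefficients in $\{0,1\}$. By (A4), it is Lipschitz in $\theta$, with a constant of mean at most $Cn$. By (A5), it is a.s. differentiable at each fixed $\theta$. Dominated convergence, as in [9], shows that the expectation in the theorem equals $m_n'(\theta)$, where $m_n(\theta)=E[\tau_\alpha(n,\theta)]/n$. Also, $|m_n'|\le C$ uniformly in $n$ and $\theta$.

Let $\Lambda_n$ be the sum of the first $n$ scores. It has mean zero. The likelihood ratio formula gives

$$m_n'(\theta)=E\Big[\frac{\tau_\alpha(n)-n\chi_\alpha}{\sqrt n}\cdot\frac{\Lambda_n}{\sqrt n}\Big].\tag{22}$$

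To justify it, factor the difference of two joint densities into the sum and the difference of their square roots. The sum, multiplied by $\tau_\alpha(n)$, converges weakly in $L^2$ by (A4). The difference quotient converges strongly by (A5).

Now adjoin $\Lambda_n$ as one more coordinate of (1). Apply Theorem 1 over the cycles of nonrandom length used in Theorem 2. The two factors in (22) converge jointly in law and are bounded in $L^p$. Since $p>2$, the expectation of their product converges. Bounded convergence then gives

$$\chi_\alpha(\theta_2)-\chi_\alpha(\theta_1)=\int_{\theta_1}^{\theta_2}d_\alpha(\theta)\,d\theta.\qquad∎$$

The joint convergence in this proof also gives a heavy traffic limit under (A3)-(A5). Let $\Lambda$ be the limit of $\Lambda_n/\sqrt n$. Run the $n$th system at $\theta+h/\sqrt n$, still centering with $\chi(\theta)$. By Le Cam's third lemma (van der Vaart [20], Chapters 6 and 7), the normalized epochs converge on $[0,1]$ to $W$ under the measure with density $\exp(h\Lambda-h^2E[\Lambda^2]/2)$.

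**Example 2.** Consider the M/M/1 queue with mean interarrival time one and mean service time $\theta$, with $\theta$ in a bounded interval around one. The departure epochs grow at rate $\max(1,\theta)$, which has a corner at $\theta=1$. There the IPA estimate is asymptotically the fraction of customers in the last busy period. This fraction has an arcsine limit, so $d_\alpha(1)=1/2$ for the departure event. Theorem 4 shows that a limiting mean exists at such corners in every network satisfying its hypotheses.

## 8. CONCLUSIONS

The min-max structure that makes finite runs continuous also controls long runs. With i.i.d. inputs and a moment of order greater than two, it gives growth rates and a functional limit theorem for event epochs, however the bottlenecks are arranged. For precedence networks, it also gives the $\sqrt n$ term in the expected epochs, with a polynomially smaller remainder.

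Several questions remain open. The proof does not give a formula for the limit in general, and its constants and exponents depend on the input law. It does not reach inputs with only two moments. It does not cover every GSMP satisfying (C1) and (C2), since random routing between queues generally makes the lags in (21) unbounded. Finally, Theorem 4 concerns the mean of the IPA estimate; we have not proved that the estimate itself converges in law.
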